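\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Env}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\nom}{\mathrm{n}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Graded Blocking Filters and Output Regulation of\\ Polynomial Exogenous Signals of Every Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A filter that smooths the input of a regulator for polynomials of degree $N$
must satisfy $N+1$ blocking conditions. We ask which transients can be
guaranteed for all degrees at once. Suppose that the step error of the filter
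must stay below $\prod_{k=1}^{N+1}\min(1,\tau_k/t)$, with arbitrary corner
times $\tau_k$. We prove that the least $H_2$ norm of such a filter is between
$1/30$ and $6$ times $\sum_k\tau_k^{-1/2}$. Over filters that need not be
rational, the ratio tends to $2/\pi$ when every term becomes negligible
relative to the sum. The upper bound is achieved by $N+1$ first-order sections
with explicit, unequal cutoffs. For any stable plant satisfying the
non-resonance condition at the origin, the limit $N\to\infty$ gives one
infinite-dimensional, low-gain, linear time-invariant controller that, started
at rest, robustly regulates all polynomials and all entire signals of order
below $1/2$. The error can be made $O(\ee^{-\psi(t)})$ for any nondecreasing
$\psi$ with $\int_1^\infty\psi(t)t^{-3/2}dt<\infty$, and the finite truncations
obey one common bound on polynomials up to their degree. The integral
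condition is necessary when $\psi$ is convex in $\log t$, and the order $1/2$
cannot be raised.
\end{abstract}

\section{Introduction}

The internal model principle \cite{FW} ties the size of a regulator to the
signals it must handle. Polynomials of degree $N$ call for $N+1$ integrators
per error channel, and the resulting input tends to peak and oscillate as $N$
grows. Cichella and Marconi \cite{CM} smooth this input with a low-pass filter
$W$, which a copy of the plant hides from the regulator. Regulation survives
if $1-W$ has a zero of order $N+1$ at the origin. Their guarantees are
asymptotic and concern one $N$ at a time, and their examples use
\begin{equation}\label{eq:equal}
W(s)=1-\Big(\frac{s}{s+\omega_c}\Big)^{N+1}.
\end{equation}

We ask whether the design needs to know $N$ at all. \emph{Which transients can
be guaranteed for every degree with a bounded amount of bandwidth?} The filter
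\eqref{eq:equal} suggests a poor answer. If its bandwidth $(N+1)\omega_c$ is
held fixed as $N\to\infty$, its step error converges to a Bessel function that
decays only like $t^{-1/4}$. We show that this is caused by the equal cutoffs.
With graded cutoffs, $\exp(-t^\alpha)$ is achievable uniformly in $N$ for every
$\alpha<1/2$, while $\exp(-\sqrt t)$ is impossible for any choice of filters.

Polynomial-reproducing filters of small noise gain are classical for two
shapes of memory. A window of length $\tau$ gives noise gain $(N+1)^2/\tau$;
see \cite{ZR} and, in discrete time, \cite[Prop.~C.2]{Ost}. Exponential
forgetting leads to repeated poles as in \eqref{eq:equal} \cite{Mor}. For fixed
memory, both noise gains diverge with $N$. Infinite-dimensional internal models
have been developed for exosystems with infinitely many frequencies and Jordan
blocks of bounded size \cite{PP}, with error decay rates in the diagonal case
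\cite{Pau}. Our problem has a single frequency of infinite multiplicity.

The obstruction comes from the moment problem. Functions on a half-line whose
moments all vanish go back to Stieltjes, and a one-sided kernel reproducing all
polynomials appears in \cite[Ch.~VI]{Stein}. After the substitution $t=y^2$,
our integral condition is the classical test of Izumi--Kawata and Carleson for
weighted polynomial approximation \cite[Thm.~1.4]{Lub}. Quantitative relatives
of that test include the Jackson and Markov inequalities surveyed in
\cite{Lub} and the recent bounds under Carleman's condition in \cite{KW}. We
claim no novelty for the test itself. What we add is a two-sided law for every
finite $N$ and every sequence of corner times, its realization by a filter of
minimal order, and its use in a feedback loop.

Our contributions are the following.
\begin{itemize}
\item An explicit cascade of $N+1$ first-order sections whose step error meets
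an envelope with arbitrary corner times $\tau_1,\dots,\tau_{N+1}$, and whose
$H_2$ norm is at most $6\sum_k\tau_k^{-1/2}$ (Theorem~\ref{thm:design}).
\item A proof that no filter, of any order, does better by more than an
absolute factor. When no term contributes a fixed fraction of the sum, we also
find the optimal asymptotic constant, $2/\pi$ (Theorem~\ref{thm:limit}).
\item For stable non-resonant plants, a nested family of controllers in the
architecture of \cite{CM}, including $N=\infty$, whose small-gain condition and
transient bound do not depend on $N$ (Theorem~\ref{thm:robust}). The scale
$\exp(\pm\sqrt t)$ limits both the decay of the error and the monotone
subexponential growth of the reference (Theorem~\ref{thm:converse}).
\end{itemize}

Section~\ref{sec:problem} sets up the problem. The filter is constructed in
Section~\ref{sec:design} and compared with all other filters in
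Section~\ref{sec:limit}. Section~\ref{sec:robust} closes the loop, and
Section~\ref{sec:examples} gives examples.

\section{Problem Formulation}\label{sec:problem}

The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+Pw,\qquad e=Cx+Qw,
\end{equation}
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $e\in\mathbb R^p$. We keep $P$
and $Q$ fixed and let the entries of $w$ be unknown polynomials or, later,
entire functions. The design uses nominal matrices $A_\nom,B_\nom$.

\begin{assum}\label{asm}
$A_\nom$ is Hurwitz, and $CA_\nom^{-1}B_\nom$ has rank $p$.
\end{assum}

The rank condition is non-resonance at the origin. The controller of \cite{CM}
is
\begin{equation}\label{eq:ctrl}
\begin{aligned}
\dot\eta&=D\eta+\Upsilon(e-C\chi), &
\dot\chi&=A_\nom\chi+B_\nom(u-u_{\rm id}),\\
u_{\rm id}&=K_x(x-\chi)+K_\eta\eta, & u&=W(s)u_{\rm id},
\end{aligned}
\end{equation}
where $D=I_p\otimes D_N$, $\Upsilon=I_p\otimes v$, the matrix $D_N$ is
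nilpotent of size $N+1$, and $(D_N,v)$ is controllable. We use the same scalar
filter in every channel.

A \emph{filter} is a transfer function $W$, not necessarily rational, with a
real impulse response $h\in L^1\cap L^2(0,\infty)$. Its \emph{step error} and
\emph{noise gain} are
\[
\eps(t)=1-\int_0^t h,\qquad \|W\|_2^2=\int_0^\infty h^2 .
\]
The noise gain is the output variance under unit white noise and serves as our
measure of bandwidth. We call $W$ \emph{$N$-blocking} if $(1+t)^Nh\in L^1$ and
$\int_0^\infty hq=q(0)$ for all polynomials $q$ of degree at most $N$. These
are the conditions $W(0)=1$ and $W'(0)=\dots=W^{(N)}(0)=0$ of \cite{CM}. A
rational filter satisfying them has order at least $N+1$. Integration by parts
gives
\begin{equation}\label{eq:moments}
\int_0^\infty\eps(t)\,t^k\,dt=0,\qquad 0\le k\le N-1 .
\end{equation}
A filter is \emph{$\infty$-blocking} if it is $N$-blocking for every $N$.

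We specify the transient by $\ell\le\infty$ \emph{corner times}
$0<\tau_1\le\tau_2\le\cdots$, which tend to infinity if $\ell=\infty$. Put
\[
\Env(t)=\prod_{k=1}^{\ell}\min\Big(1,\frac{\tau_k}{t}\Big),\qquad
a_k=\tau_k^{-1/2},\qquad \Lambda_i=\sum_{k=i}^{\ell}a_k,\qquad
\Lambda=\Lambda_1 .
\]
On logarithmic axes, the envelope $\Env$ looks like an asymptotic Bode plot in
time: its slope drops by one at each corner. If $n_\tau(t)$ counts the corners
in $(0,t]$, then
\begin{equation}\label{eq:count}
\log\frac1{\Env(t)}=\int_0^t\frac{n_\tau(\sigma)}{\sigma}\,d\sigma,\qquad
\Lambda=\frac12\int_0^\infty\frac{n_\tau(t)}{t^{3/2}}\,dt .
\end{equation}
We first seek the least noise gain of an $N$-blocking filter with
$|\eps|\le\Env$. The letter $c$ denotes positive constants that may change
from line to line.

\section{Proposed approach}\label{sec:design}

Given $\nu\le\infty$ cutoffs $\omega_1\ge\omega_2\ge\dots>0$ with finite sum
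$\beta$, define the \emph{graded cascade}
\begin{equation}\label{eq:cascade}
W_\nu=1-S_\nu,\qquad S_\nu(s)=\prod_{j=1}^{\nu}\frac{s}{s+\omega_j}.
\end{equation}
Write $h_\nu$ and $\eps_\nu$ for its impulse response and step error. For
finite $\nu=N+1$, it is $N$-blocking and has minimal order. Its bandwidth is
governed by $\beta$, whatever the number of sections.

\begin{lem}\label{lem:basic}
We have $h_\nu=\sum_{j\le\nu}\omega_j\eps_j$ and
\[
|\eps_\nu|\le1,\qquad \|W_\nu\|_\infty\le2,\qquad
\|sW_\nu\|_\infty\le\beta,\qquad \beta/2\le\|W_\nu\|_2^2\le\beta .
\]
\end{lem}

\begin{proof}
The Laplace transform of $\eps_j$ is $S_j/s$, and
$S_{j-1}-S_j=\omega_jS_j/s$. Summing gives the formula for $h_\nu$. The two
$H_\infty$ bounds follow from $|S_j|\le1$ on $\Re s>0$.

Let $U=\sum_{j\le\nu}\omega_jX_j$, where the $X_j$ are independent exponential
random variables of mean one. Then $S_\nu(s)=\mathbb E\,\ee^{-U/s}$. Since
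$\ee^{-U/s}/s$ is the transform of the Bessel function $J_0(2\sqrt{Ut})$,
\begin{equation}\label{eq:bessel}
\eps_\nu(t)=\mathbb E\,J_0\big(2\sqrt{Ut}\big).
\end{equation}
Thus $|\eps_\nu|\le1$, and the step errors of the truncations of an infinite
cascade converge pointwise to $\eps_\infty$. Differentiate \eqref{eq:bessel}
and use $\int_0^\infty J_1(ay)J_1(by)\,dy/y=a/(2b)$ for $0<a\le b$. This gives
$\|W_\nu\|_2^2=\mathbb E\min(U,U')$, where $U'$ is an independent copy of $U$.
Finally, $\sum_j\omega_j\min(X_j,X_j')\le\min(U,U')\le U$, and the outer terms
have means $\beta/2$ and $\beta$.
\end{proof}

The next estimate separates the sections into fast and slow ones. The slow
sections enter only through the sum of their cutoffs.

\begin{lem}\label{lem:contour}
Let $1\le r\le\nu$ be an integer and $b_r=\sum_{r<j\le\nu}\omega_j$. For $t>0$,
\[
|\eps_\nu(t)|\le\prod_{j=1}^{r}\frac{\rho}{\omega_j},\qquad
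\rho=\frac rt+\sqrt{\frac{b_r}{t}} .
\]
\end{lem}

\begin{proof}
By passing to the limit, we may take $\nu$ finite. Let $\Pi$ be the product in
the statement. We have
\begin{equation}\label{eq:inversion}
\eps_\nu(t)=\frac1{2\pi\ii}\int S_\nu(s)\,\ee^{st}\,\frac{ds}{s}
\end{equation}
along the boundary of the half-strip $\Re s\le0$, $|\Im s|\le\rho$. The
integrand is regular at $0$. On the vertical side,
$|S_\nu(s)|\le\Pi(|s|/\rho)^r$, so this side contributes at most $\Pi/\pi$.

On the horizontal sides write $s=\rho(-y\pm\ii)$ with $y\ge0$. For $\omega>0$
we have $|s+\omega|\,|s|\ge\omega\rho$, $|s+\omega|\ge\rho$ and
$|s|^2-|s+\omega|^2\le2\rho y\omega$. Hence
\[
\Big|\frac{s}{s+\omega}\Big|\le\frac\rho\omega(1+y^2),\qquad
\Big|\frac{s}{s+\omega}\Big|\le\ee^{y\omega/\rho}.
\]
Use the first bound for $j\le r$ and the second for $j>r$. Since
$\rho t\ge r+b_r/\rho$ and $1+y^2\le\ee^y$, the two sides contribute at most
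\[
\frac\Pi\pi\int_0^\infty(1+y^2)^{r-1/2}\ee^{-ry}dy
\le\frac\Pi\pi\int_0^\infty(1+y)\ee^{-y}dy=\frac{2\Pi}{\pi}.
\]
The total is less than $\Pi$.
\end{proof}

For a fixed summable sequence and any fixed $r$, the two lemmas give
$h_\nu(t)=O((1+t)^{-r/2})$ uniformly in $\nu$. By dominated convergence, every
infinite cascade is $\infty$-blocking. We now choose the cutoffs.

\begin{thm}\label{thm:design}
Consider $\ell\le\infty$ corner times with $\Lambda<\infty$, and set
\begin{equation}\label{eq:rule}
\omega_j=18\big(\Lambda_i^2-\Lambda_{i+1}^2\big),\qquad
i=\lceil j/2\rceil,\quad 1\le j\le\ell .
\end{equation}
Then $\sum_j\omega_j\le36\Lambda^2$, and for every $1\le\nu\le\ell$,
\[
\|W_\nu\|_2\le6\Lambda,\qquad |\eps_\nu(t)|\le\Env(t)\quad(t>0).
\]
If $\ell<\infty$, the same filters meet the smaller envelope obtained by
appending any corners $\tau_k\ge k\tau_\ell/\ell$, $k>\ell$.
\end{thm}

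\begin{proof}
We may take $\nu$ finite, and we put $b_r=0$ for $r\ge\nu$. The cutoffs
$\omega_j=18a_i(\Lambda_i+\Lambda_{i+1})$ are nonincreasing. Their sums
telescope, which with Lemma~\ref{lem:basic} gives the first two bounds. Since
$\Lambda_i\ge(j-i+1)a_j\ge ja_j/2$, we also have
\begin{equation}\label{eq:facts}
\omega_j\ge18a_i\Lambda_i\ge\frac{9j}{\tau_j},\qquad
b_{j-1}\le36\Lambda_i^2,\qquad i=\lceil j/2\rceil .
\end{equation}
Fix $t$ and let $k$ be the number of corners in $(0,t]$, including appended
ones, so that $\Env(t)=\prod_{j\le k}\tau_j/t$. If $k=0$, use
Lemma~\ref{lem:basic}. Three cases remain.

\emph{Case 1: $1\le k\le\nu$ and $b_{2k}>k^2/t$.} Then $2k<\nu$. Apply
Lemma~\ref{lem:contour} with $r=2k$. For each $i\le k$,
\[
\rho\le3\sqrt{b_{2k}/t}\le18\Lambda_i/\sqrt t .
\]
Hence $\rho/\omega_j\le\sqrt{\tau_i/t}$ for $j=2i-1$ and $j=2i$. The product
is at most $\Env(t)$.

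\emph{Case 2: $1\le k\le\nu$ and $b_{2k}\le k^2/t$.} Let $r\ge k$ be the least
integer with $b_r\le k^2/t$. Then $r\le\min(2k,\nu)$ and $\rho\le3k/t$, so
\[
\prod_{j\le k}\frac\rho{\omega_j}\le\frac{(k/3)^k}{k!}\,\Env(t)\le\Env(t).
\]
For $k<j\le r$ we have $i\le k$, hence $a_i\ge t^{-1/2}$. Also
$36\Lambda_i^2\ge b_{j-1}>k^2/t$. By \eqref{eq:facts},
$\omega_j\ge3k/t\ge\rho$. The remaining factors in Lemma~\ref{lem:contour} are
therefore at most one.

\emph{Case 3: $k>\nu$.} For $\nu<j\le k$ we have $\omega_\nu\ge9j/\tau_j$.
This follows from \eqref{eq:facts} if $j\le\ell$, and from
$\omega_\nu\ge9\ell/\tau_\ell$ if $j>\ell$. Evaluate \eqref{eq:inversion} on
the boundary of $\{|s|\ge\omega_\nu/2,\ |\arg(-s)|\le\pi/6\}$. On it,
$|s+\omega_j|\ge\omega_j/2$ for $j\le\nu$, and $2|s|\ge\omega_\nu$. With
$z=2|s|t/9$,
\[
|S_\nu(s)|\le\prod_{j\le k}\frac{2|s|\tau_j}{9j}=\frac{z^k}{k!}\,\Env(t),
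\qquad |\ee^{st}|\le\ee^{-z}.
\]
The integral of $z^k\ee^{-z}/k!$ against $|ds|/|s|$ is at most $1$ on each ray
and at most $\pi/3$ on the arc. Since $2+\pi/3<2\pi$, the claim follows.
\end{proof}

\begin{rem}[Peaking]
Since $-0.41<J_0\le1$, the step response of every cascade stays in $[0,1.41]$,
and its slope never exceeds $\beta$ in modulus. For equal cutoffs with fixed
sum $\beta$, the law of large numbers in \eqref{eq:bessel} gives
$\eps_\nu(t)\to J_0(2\sqrt{\beta t})$. This is the slow ringing mentioned in
the Introduction.
\end{rem}

\section{Optimality of the design}\label{sec:limit}

We now show that the sum $\Lambda$ constrains every filter.

\begin{thm}\label{thm:limit}
Consider $\ell=N+1\le\infty$ corner times, and fix $M\ge1$.
\begin{enumerate}
\item[(a)] If a filter satisfies \eqref{eq:moments} and $|\eps|\le M\Env$, then
\[
\|W\|_2\ge\frac{1}{30\sqrt M}\sum_{k=1}^{N+1}\tau_k^{-1/2}.
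\]
\item[(b)] Let $w_*$ be the infimum of $\|W\|_2$ over the $N$-blocking filters
with $|\eps|\le M\Env$. Along any sequence of finite lists of corner times with
$a_1/\Lambda\to0$, we have $w_*/\Lambda\to2/\pi$.
\end{enumerate}
\end{thm}

We test \eqref{eq:moments} against polynomials that oscillate like sinusoids
in $y=\sqrt t$ and grow no faster than $1/\Env$. They are built by comparing a
power series with its largest term, a classical device in weighted
approximation \cite{Koo}.

\begin{lem}\label{lem:poly}
Let $1\le r\le\ell<\infty$ be integers, let $0<\theta<1$, and suppose
$0<\gamma\le\frac{2\theta}{\pi r}(\Lambda-(r-1)a_1)$. There is a polynomial
$Z_\gamma$ of degree at most $\ell/r$ such that, for real $y$,
\[
Z_\gamma(-y)=\overline{Z_\gamma(y)},\qquad
1\le|Z_\gamma(y)|^{2r}\le\frac{(1-\theta^2)^{-r}}{\Env(y^2)} .
\]
Moreover $Z_\gamma(0)=1$, and for $0\le y<1/a_1$ its modulus and continuous
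argument satisfy
\begin{equation}\label{eq:phase}
|Z_\gamma(y)|^2\le\frac1{1-a_1^2y^2},\qquad
\frac{\gamma y}{1+a_1y}\le\arg Z_\gamma(y)\le\frac{\gamma y}{1-a_1y}.
\end{equation}
\end{lem}

\begin{proof}
Let $d=\lfloor\ell/r\rfloor$ and
$V(y)=\sum_{k=0}^d(\theta y)^{2k}(a_ra_{2r}\cdots a_{kr})^2$. Since the $a_k$
are nonincreasing,
\begin{equation}\label{eq:V}
\prod_{i=1}^d\max(1,\theta a_{ir}|y|)^2\le V(y)\le
\frac1{1-\theta^2}\prod_{i=1}^d\max(1,a_{ir}|y|)^2 .
\end{equation}
The $r$th power of the last product is at most $1/\Env(y^2)$. As a polynomial
in $(a_1y)^2$, $V$ has positive nonincreasing coefficients starting with $1$.
Thus $V(y)\le(1-a_1^2y^2)^{-1}$ for $a_1|y|<1$, and by the
Enestr\"om--Kakeya theorem all its zeros have modulus at least $1/a_1$.

Let $Z(y)=\prod_z(1-y/z)$, the product being over the zeros of $V$ in the
upper half-plane. Then $Z(-y)=\overline{Z(y)}$ and
$V=|Z|^2=\prod_z(1-y^2/z^2)$. The derivative of $\arg Z$ is
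$\sum_z\Im z/|y-z|^2$. Since $|y-z|/|z|$ lies between $1-a_1y$ and $1+a_1y$,
integration gives \eqref{eq:phase} with $\gamma_0=\sum_z\Im z/|z|^2$ in place
of $\gamma$. The identity
$\int_0^\infty\log|1-y^2/z^2|\,y^{-2}dy=\pi\Im z/|z|^2$ and \eqref{eq:V} give
\[
\gamma_0=\frac1\pi\int_0^\infty\frac{\log V(y)}{y^2}\,dy
\ge\frac{2\theta}\pi\sum_{i=1}^d a_{ir}
\ge\frac{2\theta}{\pi r}\big(\Lambda-(r-1)a_1\big)\ge\gamma .
\]
Take $Z_\gamma(y)=Z(\gamma y/\gamma_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\emph{Part (a).} Dropping corners reduces $N=\infty$ to finite $N$. Rescale
time so that $\|W\|_2=1$. By Cauchy--Schwarz, $\eps(y^2)\ge1-y$. At $y=2/3$
this gives $1/3\le9M/(4a_1^2)$, so $a_1\le2.6\sqrt M$.

Suppose $\Lambda>30\sqrt M$. Then $\ell\ge2$, and Lemma~\ref{lem:poly} applies
with $r=2$, $\theta^2=1/2$ and $\gamma=6\sqrt M$. The function
$q(y)=(\Im Z_\gamma(y)/y)^4$ is a nonnegative polynomial in $y^2$ of degree at
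most $\ell-2=N-1$. Hence
\[
\int_0^\infty\eps(y^2)q(y)\,y\,dy=0 .
\]
On $[0,1/\gamma]$, \eqref{eq:phase} gives
$0.69\gamma y\le\arg Z_\gamma\le1.77$. Therefore
$\Im Z_\gamma\ge\sin(0.69\gamma y)\ge0.63\gamma y$. Also $\eps(y^2)\ge5/6$
there, so this interval contributes at least
$\frac5{12}(0.63)^4\gamma^2>2.3M$. On $[1/\gamma,1]$ the integrand is
nonnegative. On $[1,\infty)$ its modulus is at most $4My^{-3}$, whose integral
is $2M$. This is a contradiction.

\smallskip
\emph{Part (b), lower bound.} Rescale so that $\Lambda=\pi/4$. Then $a_1\to0$
and $\ell\to\infty$, and we must show that $w_*\to1/2$. Take nearly optimal
filters along a subsequence realizing $\liminf w_*$. Their norms are bounded by
Theorem~\ref{thm:design}. Along a further subsequence, their impulse responses
converge weakly in $L^2$ to some $h_*$. Their step errors converge pointwise to
$\eps_*=1-\int_0^th_*$, and $|\eps_*|\le M$.

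Fix $r\ge3$ and $\gamma,\delta\in(0,1/(2r))$. For a fixed $\theta$ close to
one, Lemma~\ref{lem:poly} eventually supplies $Z_\gamma$ and $Z_\delta$. Then
\[
q(y)=\Re\big(Z_\gamma(y)^{2r-4}\big)\Big(\frac{\Im Z_\delta(y)}{\delta y}\Big)^4
\]
is a polynomial in $y^2$ of degree at most $N-1$, and
$|q(y)|\Env(y^2)\le c\min(1,y^{-4})$ uniformly along the sequence. By
\eqref{eq:moments}, \eqref{eq:phase} and dominated convergence,
\[
\int_0^\infty\eps_*(y^2)\cos(\kappa y)\Big(\frac{\sin\delta y}{\delta y}\Big)^4y\,dy=0,
\qquad \kappa=(2r-4)\gamma\in(0,1-2/r).
\]
Integrate in $\kappa$ against a smooth function and let $\delta\to0$. As $r$ is
arbitrary, $\int_0^\infty\eps_*(y^2)f(y)\,y\,dy=0$ for every even $f$ whose
Fourier transform lies in $C_c^\infty(-1,1)$.

For $g\in C_c^\infty(0,1/4)$, let
$F(t)=\int g(\sigma)J_0(2\sqrt{\sigma t})\,d\sigma$. The function $F(y^2)$ is
the radial profile of the planar Fourier transform of a smooth function
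supported inside the unit disk. Thus $F'(y^2)$ is even, rapidly decreasing, and
entire of exponential type less than one. By the Paley--Wiener theorem it is an
admissible $f$, so
\[
\int_0^\infty h_*F=F(0)+\int_0^\infty\eps_*F'=\int g .
\]
The Hankel transform $g\mapsto F$ is an isometry of $L^2(0,\infty)$. Letting
$g$ approach the indicator of $(0,1/4)$ gives
$\liminf w_*\ge\|h_*\|_2\ge1/2$.

\smallskip
\emph{Part (b), upper bound.} Keep $\Lambda=\pi/4$. On the closed upper
half-plane define
\[
\Phi(z)=-\frac\ii\pi\int_0^z\log\frac{1+\zeta}{1-\zeta}\,\frac{d\zeta}\zeta,
\qquad \Xi(z)=\exp\Big(-\ii z-2\sum_k\Phi(a_kz)\Big).
\]
On the real line, $\Re\Phi(y)=\log^+|y|$ and $\Phi(-y)=\overline{\Phi(y)}$. At
infinity, $\Re\Phi(z)=\log|z|+O(1)$. Since $\Phi'(0)=-2\ii/\pi$,
\begin{equation}\label{eq:Xi}
\frac{\Xi'(y)}{\Xi(y)}=-2\sum_ka_k\big(\Phi'(a_ky)-\Phi'(0)\big).
\end{equation}
Hence $\Xi(y)=\Env(y^2)\ee^{\ii\vartheta(y)}$, with
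$|\vartheta(y)|\le ca_1^2y^3$ for $0\le a_1y\le1/2$.

Let $H=J_0+\ii Y_0$ be the Hankel function. It is analytic in the upper
half-plane, has a logarithmic singularity at $0$, and satisfies
$\ee^{-\ii z}H(z)=O(|z|^{-1/2})$ at infinity. For $y>0$,
$H(-y)=-\overline{H(y)}$ and $|H(y)|^2\le2/(\pi y)$. Define
\[
\eps(y^2)=\Re\big(\Xi(y)H(y)\big)
=\Env(y^2)\big(J_0\cos\vartheta-Y_0\sin\vartheta\big),\qquad h=-\dot\eps .
\]
Then $\eps(0)=1$. For small $a_1$ we have $|\eps|\le\Env$. Indeed, $|H|\le1$
on $[1,\infty)$, while on $(0,1]$ we have $|J_0|\le1-y^2/5$ and
$|Y_0\vartheta|\le ca_1^2y^2$.

Since $\Xi H=O(|z|^{-2\ell-1/2})$, Cauchy's theorem gives
$\int_{\mathbb R}y^{2k+1}\Xi H\,dy=0$ for $0\le k\le N-1$. By symmetry, this is
\eqref{eq:moments}. The function $\eps(y^2)$ is locally absolutely continuous,
and its derivative in $y$ is $O(y^{-2\ell-1/2})$ at infinity. Thus
$(1+t)^Nh\in L^1$, and integration by parts gives the blocking conditions.

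It remains to compute
\[
\|h\|_2^2=\frac12\int_0^\infty\big|\Re(\Xi H')+\Re(\Xi'H)\big|^2\,\frac{dy}y .
\]
The term $\Re(\Xi H')$ tends pointwise to $-J_1$ and is bounded by
$c\min(y,y^{-1/2})$, so it converges in $L^2(dy/y)$. For the other term, note
that $\int_0^\infty|\Phi'(y)-\Phi'(0)|^2y^{-2}dy<\infty$. By \eqref{eq:Xi},
Minkowski's inequality and the bound on $|H|$, the norm of $\Xi'H$ in
$L^2(dy/y)$ is at most $c\sum_ka_k^{3/2}\le c\sqrt{a_1}$. Therefore
$\|h\|_2^2\to\frac12\int_0^\infty J_1^2\,dy/y=1/4$.
\end{proof}

\begin{rem}[The cost of minimal order]
For $M=1$, the $H_2$ norm of the cascade \eqref{eq:rule} is within a factor
$180$ of the optimum, for every $N$ and all corner times. In the regime of
part~(b), the factor is at most $3\pi+o(1)$. We do not claim that cascades
reach the constant $2/\pi$.
\end{rem}

\section{Partially unknown systems and signals of every degree}\label{sec:robust}

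To close the loop uniformly in $N$, the internal model must be graded as well.
Choose $R\in\mathbb R^{m\times p}$ with $-CA_\nom^{-1}B_\nom R=I_p$, and put
\[
G(s)=C(sI-A)^{-1}BR,\qquad G_\nom(s)=C(sI-A_\nom)^{-1}B_\nom R .
\]
Given a summable sequence of cutoffs and $\nu=N+1\le\infty$, use
\eqref{eq:ctrl} with
\begin{equation}\label{eq:gains}
v_j=\sqrt{\omega_j},\quad
(D_N)_{jk}=\begin{cases}v_jv_k,&j<k,\\0,&j\ge k,\end{cases}\quad
K_x=0,\quad K_\eta=-R\Upsilon^\top,\quad W=W_\nu ,
\end{equation}
where $j,k\le\nu$. For finite $N$, $D_N$ is nilpotent and $D_N^Nv\ne0$, so
$(D_N,v)$ is controllable. For $N=\infty$, $D_N$ is a Hilbert--Schmidt operator
on the space of square-summable sequences.

We realize the filter as $\dot\xi=A_W\xi+vf$, with input $f$, output
$v^\top\xi$ and $A_W=D_N-vv^\top$. To check this, let
$f_j=f-\sum_{k\le j}v_k\xi_k$. Then $\dot\xi_j=v_jf_j$, so
$f_j=\frac{s}{s+\omega_j}f_{j-1}$.

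Call $\psi:[0,\infty)\to[0,\infty)$ a \emph{rate} if it is nondecreasing and
$\psi(t)/\log t\to\infty$. For a signal $w(t)=\sum_kw_kt^k$ define
\[
\|w\|_\psi=\sup_{t\ge0}\,\ee^{-\psi(t)}\sum_k|w_k|\,t^k .
\]
This norm is finite for every polynomial.

\begin{thm}\label{thm:robust}
Let $\bar\beta>0$, and let $\psi$ be a rate with
\begin{equation}\label{eq:test}
\int_1^\infty\frac{\psi(t)}{t^{3/2}}\,dt<\infty .
\end{equation}
There are cutoffs with $\sum_{j=1}^\infty\omega_j\le\bar\beta$, depending only
on $\psi$ and $\bar\beta$, with the following property. Suppose that
(i) Assumption~\ref{asm} holds; (ii) $A$ is Hurwitz; and (iii)
\begin{equation}\label{eq:sg}
\bar\beta\,\big\|(G_\nom-I)/s\big\|_\infty+4\,\|G-G_\nom\|_\infty<1 .
\end{equation}
Then the loop \eqref{eq:plant}, \eqref{eq:ctrl}, \eqref{eq:gains} with $w=0$ is
globally asymptotically stable for every $N\le\infty$, and exponentially stable
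for $N<\infty$. If the controller starts at rest, then
\begin{equation}\label{eq:main}
|e(t)|\le c\,\big(|x(0)|+\|w\|_\psi\big)\,\ee^{-\psi(t)},\qquad t\ge0 .
\end{equation}
This holds for all polynomials $w$ of degree at most $N$ and, if $N=\infty$,
for all $w$ with $\|w\|_\psi<\infty$. The constant $c$ does not depend on $N$,
$w$ or $x(0)$.
\end{thm}

\begin{proof}
\emph{Choice of cutoffs.} For $t>0$ put
\[
\phi(t)=\int_1^\infty\frac{\psi(t\sigma)}{\sigma^2}\,d\sigma
=t\int_t^\infty\frac{\psi(\sigma)}{\sigma^2}\,d\sigma .
\]
This function is continuous and nondecreasing, and $\phi\ge\psi$. Since
$\phi(t)/t$ decreases to zero, $\phi$ is subadditive. By Fubini's theorem it
also satisfies \eqref{eq:test}.

Choose corner times with $n_\tau(t)=\lfloor3\phi(3t)\rfloor+1$ for $t\ge t_0$
and $n_\tau(t)=0$ otherwise. By \eqref{eq:count}, $36\Lambda^2\le\bar\beta$ for
large $t_0$, and $\log(1/\Env(t))\ge n_\tau(t/3)\ge3\phi(t)$ for $t\ge3t_0$.
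Take the cutoffs \eqref{eq:rule}. Theorem~\ref{thm:design} applies to every
truncation, so Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:hbound}
|h_\nu|\le c\,\ee^{-3\phi},\qquad
|h_\infty-h_\nu|\le c\,\ee^{-3\phi}\sum_{j>\nu}\omega_j .
\end{equation}

\emph{Loop equations.} Write $W=W_\nu$, $S=S_\nu$ and
$\mu=-\Upsilon^\top\eta$, so that $u_{\rm id}=R\mu$. The internal model becomes
\[
\dot\eta=(I_p\otimes A_W)\eta+\Upsilon(e-C\chi-\mu).
\]
Let $e_0$ be the error of the plant with $u=0$. For a controller at rest,
\[
\mu=-W(e-C\chi-\mu),\qquad C\chi=-SG_\nom\mu,\qquad e=e_0+WG\mu .
\]
With $\Gamma_\nu=W(G_\nom-I)+W^2(G-G_\nom)$, these equations give
\begin{equation}\label{eq:loop}
(I+\Gamma_\nu)\mu=-We_0,\qquad e=(I+WG_\nom)(I+\Gamma_\nu)^{-1}Se_0 .
\end{equation}
By Lemma~\ref{lem:basic} and \eqref{eq:sg}, $\|\Gamma_\nu\|_\infty<1$.

\emph{Stability.} The system $\dot\xi=A_W\xi+vf$ satisfies
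\begin{equation}\label{eq:energy}
\frac d{dt}|\xi|^2=f^2-(f-v^\top\xi)^2-\sum_j\omega_j\xi_j^2 .
\end{equation}
Thus $\ee^{A_Wt}$ is a contraction, and the free output has $L^2$ norm at most
$|\xi(0)|$. Since $A_W$ is lower triangular with negative diagonal, each
coordinate of a free motion tends to zero. Hence $\ee^{A_Wt}\to0$ weakly. As
$A_W$ is compact, $\ee^{A_Wt}A_W\xi=A_W\ee^{A_Wt}\xi\to0$ in norm. The range of
$A_W$ is dense, because $\xi^\top A_W\xi<0$ for $\xi\ne0$. So every free motion
tends to zero in norm. By \eqref{eq:energy},
\[
|\xi(t)|\le|\ee^{A_W(t-t_1)}\xi(t_1)|+\|f\|_{L^2(t_1,\infty)}
\qquad(t\ge t_1),
\]
so $L^2$ inputs also give bounded states that tend to zero. The same holds for
the plant and its copy.

Now let $w=0$, with arbitrary initial states. These add an $L^2$ term to the
first equation in \eqref{eq:loop}. Since $\|\Gamma_\nu\|_\infty<1$, all
interconnection signals lie in $L^2$, with norms bounded by a multiple of the
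norm of the initial state. This proves stability and attractivity. In finite
dimensions they imply exponential stability.

\emph{A uniform bound on the loop.} Let $\mathcal A$ be the convolution algebra
$L^1((0,\infty),\ee^{\phi}dt)$ with a unit adjoined. It contains all stable
proper rational transfer functions. Because $\phi$ is subadditive and
$\phi(t)/t\to0$, the weighted Wiener lemma \cite[Sec.~4.18]{HP} applies: an
element is invertible exactly when its Laplace transform has no zero in
$\Re s\ge0$, including at infinity. Applying this to determinants shows that
each $I+\Gamma_\nu$ is invertible over $\mathcal A$.

By \eqref{eq:hbound}, $W_\nu\to W_\infty$ in $\mathcal A$. Inversion is
continuous, so the matrices $(I+W_\nu G_\nom)(I+\Gamma_\nu)^{-1}$ are bounded
in $\mathcal A$ uniformly in $\nu\le\infty$. By subadditivity, convolution with
$g\in\mathcal A$ multiplies the norm $\sup_t\ee^{\phi(t)}|f(t)|$ by at most
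$\|g\|_{\mathcal A}$.

\emph{Regulation.} Since $S$ is scalar,
\[
Se_0=S\big(C\ee^{At}x(0)\big)+\big(C(sI-A)^{-1}P+Q\big)Sw .
\]
By \eqref{eq:loop} and the preceding step, it suffices to prove
$|(Sw)(t)|\le c\|w\|_\psi\ee^{-\phi(t)}$. The blocking conditions, applied term
by term, give $w(t)=\int_0^\infty h_\nu(\sigma)w(t-\sigma)\,d\sigma$. The
interchange is justified by \eqref{eq:hbound} and
$\sum_k|w_k||t-\sigma|^k\le\|w\|_\psi\ee^{\phi(t)+\phi(\sigma)}$. Therefore
\[
|(Sw)(t)|=\Big|\int_t^\infty h_\nu(\sigma)w(t-\sigma)\,d\sigma\Big|
\le c\|w\|_\psi\int_t^\infty\ee^{-2\phi}
\le c\|w\|_\psi\,\ee^{-\phi(t)},
\]
because $\ee^{-\phi}$ is integrable. This proves \eqref{eq:main}.
\end{proof}

\begin{rem}[Scope]
Since $G_\nom(0)=I$, condition \eqref{eq:sg} holds in a neighborhood of any
nominal plant satisfying Assumption~\ref{asm}, once $\bar\beta$ is small. The
gains thus follow the low-gain idea of Davison's tuning regulator \cite{Dav}.
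Adding $\sqrt t/\log^2(t+55)$ to a nonnegative nondecreasing $\psi$ preserves
\eqref{eq:test} and produces a rate for which every entire function of order
below $1/2$ has finite norm. One controller therefore regulates all these
signals. The constant in \eqref{eq:main} depends on the plant, on $\psi$ and on
$\bar\beta$, and is not explicit.
\end{rem}

Neither threshold is specific to this architecture. Consider any linear
time-invariant loop in which the map from an additive reference to the error is
$I-\mathbf T$, where $\mathbf T$ has an impulse response in $L^1\cap L^2$. Each
diagonal entry $T$ of $\mathbf T$ is a filter in our sense.

\begin{thm}\label{thm:converse}
Let $T$ be a filter, started at rest.
\begin{enumerate}
\item[(a)] Suppose that $(1-T)q\to0$ for every polynomial $q$, and that the
step error is $O(\ee^{-\psi})$ for a rate $\psi$ that is convex in $\log t$ on
$[1,\infty)$. Then \eqref{eq:test} holds.
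\item[(b)] Let $w>0$ be nondecreasing with $\log w(t)=o(t)$. If $(1-T)w$ is
bounded, then $\log w(t)=O(\sqrt t)$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The error for the reference $t^{k+1}/(k+1)$ is
\[
\int_0^t(t-\sigma)^k\eps(\sigma)\,d\sigma
=\int_0^\infty(t-\sigma)^k\eps(\sigma)\,d\sigma+o(1).
\]
The last integral is a polynomial in $t$ that tends to zero, so
\eqref{eq:moments} holds for all $k$. Choose corners with
$n_\tau(t)=\lfloor t\psi'(t+)\rfloor$ for $t\ge1$ and none before. This
function is nondecreasing by convexity. By \eqref{eq:count},
$\ee^{-\psi}\le\Env$ and
\[
\Lambda\ge\frac12\int_1^\infty\frac{\psi'(t)}{\sqrt t}\,dt-1
=\frac14\int_1^\infty\frac{\psi(t)-\psi(1)}{t^{3/2}}\,dt-1 .
\]
Theorem~\ref{thm:limit}(a) shows that $\Lambda$ is finite.

(b) Let $S=1-T$. For real $s>0$, the Laplace transform of $w$ satisfies
$|S(s)|\hat w(s)\le c/s$ and $\hat w(s)\ge w(t)\ee^{-st}/s$. Hence
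\begin{equation}\label{eq:slit}
\max_{[\sigma/2,\sigma]}|S|\le c\,\ee^{\sigma t}/w(t)\qquad(\sigma,t>0).
\end{equation}
The function $S$ is bounded and analytic in $\Re s>0$, and $S(s_0)\ne0$ for
some $s_0>0$. In the half-plane slit along $[\sigma/2,\sigma]$, the harmonic
measure of the slit at $s_0$ is at least $c\sigma$ for small $\sigma$. To see
this, rescale the slit to $[1/2,1]$ and apply Harnack's inequality in
$\Re s>1$ between the points $2$ and $s_0/\sigma$. The two-constants theorem
now bounds the left side of \eqref{eq:slit} below by $\ee^{-c/\sigma}$. Take
$\sigma=t^{-1/2}$.
\end{proof}

For $1/2<\alpha<1$, the entire function $\sum_kt^k/\Gamma(1+k/\alpha)$ has order
$\alpha$, and its logarithm is asymptotic to $t^\alpha$. By part~(b), no such
loop tracks it even with bounded error.

\section{Examples}\label{sec:examples}

\subsection{Stretched exponential transients}

Require $|\eps(t)|\le\exp(1-t^\alpha)$ for all $t\ge0$, where $0<\alpha\le1$.
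By \eqref{eq:count}, the corners $\tau_k=(k/2)^{1/\alpha}$ give an envelope
below this bound. Apply Theorem~\ref{thm:design} to the first $N+1$ of them and
append the rest. In the other direction, the corners
$\tau_k=(k/\alpha)^{1/\alpha}$ give an envelope above $\exp(-t^\alpha)$, so
Theorem~\ref{thm:limit}(a) applies with $M=\ee$. The least noise gain of an
$N$-blocking filter is therefore of order
$\big(\sum_{k\le N+1}k^{-1/(2\alpha)}\big)^2$, and graded cascades attain this
order.

The filter \eqref{eq:equal} has step error $\ee^{-\omega_ct}L_N(\omega_ct)$,
where $L_N$ is the Laguerre polynomial. Fej\'er's formula
\cite[Thm.~8.22.1]{Sze} states that, uniformly for $1\le z\le2$,
\[
L_N(z)=\pi^{-1/2}\ee^{z/2}(Nz)^{-1/4}\cos\big(2\sqrt{Nz}-\pi/4\big)+O(N^{-3/4}).
\]
For large $N$, the error thus exceeds $cN^{-1/4}$ at some $t\ge1/\omega_c$. The
specification forces $\omega_c\ge c(\log N)^{-1/\alpha}$, and
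Lemma~\ref{lem:basic} gives the last column of Table~\ref{tab}. The regimes in
the middle column parallel those of the weighted Markov inequalities in
\cite[Sec.~7]{Lub}.

\begin{table}[htbp]
\centering
\caption{Noise gain needed for $|\eps(t)|\le\exp(1-t^\alpha)$ as $N\to\infty$,
up to constants depending on $\alpha$.}
\label{tab}
\begin{tabular}{ccc}
\toprule
$\alpha$ & Graded cutoffs (optimal order) & Equal cutoffs (lower bound)\\
\midrule
$0<\alpha<1/2$ & $1$ & $N/(\log N)^{1/\alpha}$\\
$\alpha=1/2$ & $(\log N)^2$ & $N/(\log N)^2$\\
$1/2<\alpha\le1$ & $N^{2-1/\alpha}$ & $N/(\log N)^{1/\alpha}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A closed-form filter for all degrees}

The cutoffs $\omega_j=(j-\frac12)^{-2}$ have sum $\pi^2/2$ and give the
$\infty$-blocking filter
\[
W_\infty(s)=1-\frac1{\cosh(\pi/\sqrt s)} .
\]
Here $b_r\le1/r$. For $t\ge1$, take $r=\lfloor t^{1/3}\rfloor$ in
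Lemma~\ref{lem:contour}. Then $\rho\le2/r^2$, and Stirling's formula gives
$|\eps_\infty(t)|\le2^r(r!/r^r)^2=O(\exp(-t^{1/3}))$.

\section{Conclusions}

The least $H_2$ norm of a blocking filter with a prescribed step-error envelope
is, up to absolute constants, the sum of the inverse square roots of the corner
times. A real-pole cascade of minimal order achieves it. When the sum
converges, the bandwidth stays bounded as the degree grows. For stable
non-resonant plants, this leads to one linear controller that robustly
regulates polynomials of every degree.

It remains open whether minimal-order filters can reach the constant $2/\pi$.
Explicit constants in the closed-loop estimate, and a version of that estimate
without the low-gain restriction, are also left open.

\end{document}
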